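\documentclass{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{Exact Recovery of the Set of Class-Specific Gaussian Graphs from One Sample per Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper asks how much data each class must supply when many Gaussian graphical models are estimated jointly, and shows that one sample is enough. Every class may have its own unknown mean and precision matrix, with no relation among their numerical values. Suppose that the means and eigenvalues are bounded, the nonzero entries are bounded away from zero, and each graph that occurs is used by a fixed fraction of the classes. Then $O(\log p)$ classes suffice to recover exactly, in polynomial time, the set of graphs that occur on the $p$ variables. Their frequencies are estimated at a polynomial rate. The proof shows that a continuous Gaussian mixture can be stably split by graph, although its mixing measure is not identifiable.
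This paper also treats centered classes with no minimum edge weight. There, one sample per class identifies no nonconstant graph statistic, two identify exactly the distribution of the connected components, and three identify exactly that of the biconnected components. For every other statistic, generic rigidity determines the required number of samples up to a factor of two.
\end{abstract}

\section{Introduction}

The nonzero entries of a Gaussian precision matrix form a graph that records conditional dependence among $p$ variables. If the eigenvalues are bounded and the nonzero entries are not too small, this graph can be recovered from $O(\log p)$ identically distributed samples \cite{ravikumar,misra}, and this order is necessary \cite{wang}.

When the data come from $K$ related classes, joint graphical lasso \cite{guo,danaher} estimates the $K$ graphs together, so that many classes can make up for few samples in each. Tang, Yang, Peng and Xu \cite{tang} extended exact covariance thresholding \cite{witten,mazumder} to give each class its own partition of the variables. They pointed out that the union of the graphs, which they call the mixing graph, can hide the structure of every individual class, and that this gets worse as $K$ grows. Their concern was computation. The same observation raises a statistical question: if classes are plentiful but each is tiny, can we learn the class-specific structure, or at best the mixing graph?

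The guarantees that we know of need either large classes or related parameter values. Honorio et al.\ \cite{honorio} use a number of samples per class of order $\log p+\log K$. Tran et al.\ \cite{tran} recover the mixing graph under unrelated edge weights, but need more than $3d$ samples per class when its degree is $d$. Bhowal et al.\ \cite{bhowal} treat one shared graph with heterogeneous weights, starting from graphical lasso estimates. Very small classes are allowed by Zhang et al.\ \cite{zhang}, who assume that the pooled covariance is close to the inverse of a common sparse matrix, and by Zhou et al.\ \cite{zhou}, who assume that the parameters vary smoothly.

With one sample per class and unrelated parameters, the problem is of Neyman--Scott type \cite{neyman}, and the data behave like draws from a Gaussian mixture with arbitrarily many components. The mixing measure is identifiable for finite mixtures \cite{yakowitz} and under other structural restrictions \cite{bruni,nguyen}. Separation \cite{aragam} and grouped samples \cite{vandermeulen} have been used to identify finitely many nonparametric components, and mixtures of finitely many fixed discrete tree models can be learned \cite{anandkumar}. In our setting the mixing measure is not identifiable.

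In contrast to these works, this paper recovers the graphs without estimating any mean or precision matrix. We show that the mixture density splits, uniquely and stably, into one piece for each graph (Theorem~\ref{th:split}). It follows that $O(\log p)$ classes of one sample each determine all the graphs that occur and their frequencies (Theorem~\ref{th:main}). To our knowledge this is new even when all classes share one graph. We then remove the minimum edge weight and give necessary and sufficient conditions for what remains identifiable (Theorems~\ref{th:nec}--\ref{th:small}). With two samples per class, the answer is exactly the distribution of the non-uniform partition of \cite{tang}.

These results concern what is possible in principle. The constants are very large, and we report no experiments. All proofs are included.

\section{Notation and Definition}

Let $\V=\{1,\ldots,p\}$ with $p\ge2$. A graph on $\V$ is identified with its set of edges, and a \emph{pair} consists of two distinct variables. We write $\ii$ for the imaginary unit, $|\cdot|$ for the Euclidean norm, and $[t^m]$ for the coefficient of $t^m$ in a power series. Transposition never involves conjugation. The letters $c$ and $C$ denote positive constants that may change from line to line.

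\textbf{Parameter space.} Fix $\kappa>1$ and $0<\beta\le1$. Let $\M_p$ be the set of $(\bm\mu,\Th)$ such that $\|\bm\mu\|_\infty\le\kappa$ and $\Th$ is a symmetric $p\times p$ matrix with eigenvalues in $[1,\kappa]$. We say that $\Th$ is \emph{separated} at a pair $e$ if $\Th_e=0$ or $|\Th_e|\ge\beta$. For a set $T$ of pairs, $\M_p(T)$ is the compact subset of $\M_p$ on which $\Th$ is separated at every $e\in T$.

\textbf{Graphs and partitions.} The concentration graph of $\Th$ is $G(\Th)=\{e:\Th_e\ne0\}$. Class $k$ has parameters $(\bm\mu^{(k)},\Th^{(k)})$, covariance $\Sg^{(k)}=(\Th^{(k)})^{-1}$ and graph $G^{(k)}=G(\Th^{(k)})$. The \emph{mixing graph} is $\bigcup_kG^{(k)}$. The partition of $\V$ into the connected components of $G$ is denoted by $\boxplus(G)$. These notions follow \cite{tang}, but here they refer to the true matrices.

\textbf{Pattern frequency.} For sets of pairs $F\subseteq T$, let $q(T,F)$ be the fraction of classes with $G^{(k)}\cap T=F$.

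\textbf{Mixture.} Let $\varphi_{\bm\mu,\Th}$ be the density of $N(\bm\mu,\Th^{-1})$. For a finite signed measure $\xi$ on $\M_p$, with total variation norm $\|\xi\|$, put
\[
P_n\xi=\int\varphi_{\bm\mu,\Th}^{\otimes n}\,d\xi(\bm\mu,\Th).
\]
This is a function on $\R^{p\times n}$. Its integral is $\xi(\M_p)$, and $\|P_n\xi\|_1\le\|\xi\|$. If $\xi$ is a probability measure, $P_n\xi$ is the density of $n$ samples from one class whose parameters are drawn from $\xi$.

\section{Joint Graph Recovery}

We observe independent vectors
\begin{equation}\label{eq:model}
\bm X^{(k)}\sim N(\bm\mu^{(k)},\Sg^{(k)}),\qquad k=1,\ldots,K.
\end{equation}
The parameters are arbitrary fixed elements of $\M_p$ that are separated at every pair. The constants $\kappa$, $\beta$, and $d$ or $\alpha$ below, are known.

\begin{theorem}\label{th:main}
In model (\ref{eq:model}) the following hold.
\begin{enumerate}
\item[(a)] Suppose that the mixing graph has degree at most $d$, and let $\ell\ge1$. There is $C=C(\kappa,\beta,d,\ell)$ such that, if $0<\epsilon\le1/2$ and $K\ge\epsilon^{-C}\log p$, then with probability at least $1-1/p$ all frequencies $q(T,F)$ with $|T|\le\ell$ can be estimated within $\epsilon$.
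\item[(b)] Suppose that every graph that occurs is the graph of at least $\alpha K$ classes. There is $C=C(\kappa,\beta,\alpha)$ such that, if $0<\epsilon\le\alpha/3$ and $K\ge\epsilon^{-C}\log p$, then with probability at least $1-1/p$ Algorithm~1 returns exactly the set $\{G^{(1)},\ldots,G^{(K)}\}$, and the frequency of each member within $\epsilon$.
\end{enumerate}
For fixed constants, both estimators run in time polynomial in $p$ and $K$.
\end{theorem}

Part (a) allows all $K$ graphs to be different. Neither part says which class has which graph, since one sample cannot decide this. The order $\log p$ is optimal even for identical classes \cite{wang}.

A large constant is unavoidable. Take $p=2$, $\kappa\ge2$ and $\beta\le1/4$. The covariance $\frac12\bm I+\beta\bm1\bm1^\top$ is admissible and has an edge. Compare it with edgeless classes that have covariance $\frac12\bm I$ and means $Z_k\bm1$, where the $Z_k$ are independent $N(0,\beta)$ variables conditioned on $|Z_k|\le\kappa$. The two laws of a sample are within $2e^{-\kappa^2/(2\beta)}$ in total variation. Hence any method needs $K=\Omega(e^{\kappa^2/(2\beta)})$, and some bound on the means is necessary.

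\section{Uniform Pooling}

Joint graphical lasso cannot be used in model (\ref{eq:model}), because the centered empirical covariance of every class is zero. Pooling all classes into one covariance matrix also fails, even when the means vanish and the graph is shared.

For example, take three variables with unit diagonal precision, up to scale, and $\Th_{1,3}=0$. Let $\Th_{1,2}=\Th_{2,3}=1/2$ in half of the classes, and $\Th_{1,2}=\Th_{2,3}=-1/2$ in the other half. Then $\Sg_{1,2}$ and $\Sg_{2,3}$ average to zero, while $\Sg_{1,3}$ has the same nonzero value in all classes. The graph of the pooled covariance is the single edge $\{1,3\}$, which is the complement of the true graph. We therefore work with the whole mixture density.

\section{Non-uniform Splitting}

In this section the constants depend on $p$, $\kappa$ and $\beta$. The results will be applied only to marginals of bounded dimension.

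\begin{theorem}\label{th:split}
Let $\xi$ be a signed measure on $\M_p(T)$ with $\|\xi\|\le1$. For $F\subseteq T$, let $\xi_F$ be its restriction to $\{G(\Th)\cap T=F\}$. Then
\[
\|P_1\xi_F\|_1\le C\,\|P_1\xi\|_1^{\,c}.
\]
\end{theorem}

Let $T$ consist of all pairs and let $\xi$ be half the difference of two probability measures. The theorem then says that two equal mixtures give every graph the same probability, and the same conditional distribution of the data.

We use two classical facts; see \cite{ransford}.
\begin{itemize}
\item \textbf{Two-constants theorem.} Let $D\subset\CC$ be a domain, $E_0\subset D$ a closed disc or segment, and $E_1\subset D$ compact. There is $\theta\in(0,1)$ such that a holomorphic function bounded by $M$ on $D$ and by $m\le M$ on $E_0$ is bounded by $m^\theta M^{1-\theta}$ on $E_1$.
\item \textbf{Bernstein's inequality.} A polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^N$ at $z\in\CC$. Applied to one variable at a time, this extends a bound on a fixed real box to any fixed bounded subset of $\CC^p$, at the cost of a factor $C^N$.
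\end{itemize}

The next lemma is a quantitative dual form of Runge's theorem. Its proof is the standard Cauchy transform argument, as in P\'olya's theory of entire functions of exponential type \cite{boas}.

\begin{lemma}\label{le:runge}
Let $E\subset\CC$ be compact with connected complement, let $U\supset E$ be open, and let $B\ge1$. There are $c,C>0$, depending only on $E$, $U$ and $B$, with the following property. Let $\Lambda$ be a linear functional on the functions holomorphic near $E$, with $|\Lambda f|\le\sup_E|f|$ and $|\Lambda(z^k)|\le B^k\delta$ for all $k\ge0$, where $\delta\le1$. Then $|\Lambda f|\le C\delta^c\sup_U|f|$ for every $f$ holomorphic on $U$.
\end{lemma}

\begin{proof}
The function $\psi(\zeta)=\Lambda((\zeta-z)^{-1})$ is holomorphic on $\CC\setminus E$ and bounded by $1/\mathrm{dist}(\zeta,E)$. For $|\zeta|\ge2\max(B,\sup_E|z|)$, the geometric series gives $|\psi(\zeta)|\le\delta$. Fix a cycle $\gamma$ in $U\setminus E$ that winds once around each point of $E$ and around no point outside $U$. Since $\CC\setminus E$ is connected, some domain at positive distance from $E$ contains both $\gamma$ and a disc on which $|\psi|\le\delta$. The two-constants theorem gives $|\psi|\le C\delta^c$ on $\gamma$. Cauchy's formula and the continuity of $\Lambda$ give $\Lambda f=\frac1{2\pi\ii}\int_\gamma f(\zeta)\psi(\zeta)\,d\zeta$, and the bound follows. \qed
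\end{proof}

The idea behind Theorem~\ref{th:split} is to evaluate the density at complex points. At $\bm a=(e^{\ii\pi/4},e^{-\ii\pi/4},0,\ldots,0)$ we have
\[
\bm a^\top\Th\bm a=2\Th_{1,2}+\ii(\Th_{1,1}-\Th_{2,2}).
\]
The unknown diagonal entries move this number only vertically. Classes with and without the edge $\{1,2\}$ thus land in disjoint vertical strips, which polynomials can tell apart. The other variables and the means contribute only derivatives, and derivatives do not mix the strips.

\begin{proof}[of Theorem~\ref{th:split}]
It suffices to treat $T=\{\{1,2\}\}$ and the restriction $\xi^0$ of $\xi$ to $\{\Th_{1,2}=0\}$. The restriction to the complement follows by subtraction, and the general case follows by restricting at one pair after another.

Put $\Phi=P_1\xi$, $\Phi^0=P_1\xi^0$ and $\delta=\|\Phi\|_1\le1$. With $\bm h=\Th\bm\mu$ and $d\eta=\varphi_{\bm\mu,\Th}(\bm0)\,d\xi$,
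\begin{equation}\label{eq:Phi}
\Phi(\bm x)=\int\exp\bigl(-\tfrac12\bm x^\top\Th\bm x+\bm h^\top\bm x\bigr)\,d\eta,\qquad\|\eta\|\le C.
\end{equation}
The same formula, restricted to $\{\Th_{1,2}=0\}$, gives $\Phi^0$. Both functions are entire and bounded by $Ce^{C|\bm x|^2}$ on $\CC^p$. Let $\Phi_N$ and $\Phi_N^0$ be their homogeneous parts of degree $N$. Throughout, $N=2k+\sigma$ with $\sigma\in\{0,1\}$.

\emph{Step 1: the homogeneous parts of $\Phi$ are small.}
On $\R^p$ the function $\Phi$ is $C$-Lipschitz and has $L^1$ norm $\delta$, so $|\Phi|\le C\delta^{1/(p+1)}$ there. For $\bm x\in\CC^p$, apply the two-constants theorem to $\zeta\mapsto\Phi(\mathrm{Re}\,\bm x+\zeta\,\mathrm{Im}\,\bm x)$ on $\{|\zeta|<2\}$, with $E_0=[-1,1]$ and $E_1=\{\ii\}$. This gives $|\Phi(\bm x)|\le C\delta^ce^{C|\bm x|^2}$. For $|\bm x|=1$, apply Cauchy's estimate to $\zeta\mapsto\Phi(\zeta\bm x)$ on the circle of radius $\sqrt{N+1}$. Since $k!\le(N+1)^{N/2}$, homogeneity yields
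\begin{equation}\label{eq:small}
k!\,|\Phi_N(\bm x)|\le C^{N+1}\delta^c|\bm x|^N\qquad(\bm x\in\CC^p).
\end{equation}

\emph{Step 2: the same holds for $\Phi^0$.}
For $\bm s\in[1,2]^p$ put
\[
\bm a=(e^{\ii\pi/4}s_1,e^{-\ii\pi/4}s_2,0,\ldots,0),\qquad\bm b=(0,0,s_3,\ldots,s_p),
\]
\[
y(t)=-\tfrac12(\bm a+t\bm b)^\top\Th(\bm a+t\bm b),\qquad u(t)=\bm h^\top(\bm a+t\bm b).
\]
All constants below are uniform in $\bm s$. Since $\mathrm{Re}\,y(0)=-s_1s_2\Th_{1,2}$, the point $y(0)$ lies in
\[
Y=\bigl\{z:\ |\mathrm{Re}\,z|\in\{0\}\cup[\beta,4\kappa],\ |\mathrm{Im}\,z|\le2\kappa\bigr\}.
\]
It lies in the middle piece of $Y$ exactly when $\Th_{1,2}=0$. Let $E$ be the closed $\beta/4$-neighborhood of $Y$ and $U$ its open $\beta/3$-neighborhood. Each consists of three convex pieces in disjoint vertical strips, so $\CC\setminus E$ is connected. Choose a constant $\rho\in(0,1]$ such that $|y(t)-y(0)|\le\beta/8$ for all $|t|\le\rho$ and all parameters.

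For $m\ge0$, $\sigma\in\{0,1\}$ and $f$ holomorphic near $E$, define
\begin{equation}\label{eq:Lambda}
\Lambda_{m,\sigma}f=\int[t^m]\sum_{j\ge0}\frac{u(t)^{2j+\sigma}}{(2j+\sigma)!}\,f^{(j)}(y(t))\,d\eta.
\end{equation}
For $|t|\le\rho$ we have $|u(t)|\le C$ and $|f^{(j)}(y(t))|\le j!\,(8/\beta)^j\sup_E|f|$. Because $j!/(2j)!\le1/j!$, the series converges uniformly and is bounded by $C\sup_E|f|$. Cauchy's estimate on $|t|=\rho$ gives
\begin{equation}\label{eq:crude}
|\Lambda_{m,\sigma}f|\le C^{m+1}\sup_E|f|.
\end{equation}
The coefficient of $\zeta^{2k+\sigma}$ in $e^{\zeta^2y+\zeta u}$ is $\sum_{j\le k}\frac{u^{2j+\sigma}}{(2j+\sigma)!}\frac{y^{k-j}}{(k-j)!}$. Comparing (\ref{eq:Phi}) with (\ref{eq:Lambda}), we get
\begin{equation}\label{eq:moment}
\Lambda_{m,\sigma}(z^k)=k!\,[t^m]\,\Phi_{2k+\sigma}(\bm a+t\bm b).
\end{equation}
By (\ref{eq:small}) and Cauchy's estimate on $|t|=1$, this has modulus at most $C^{k+1}\delta^c$, uniformly in $m$. Together with (\ref{eq:crude}), this allows us to apply Lemma~\ref{le:runge} to $C^{-m-1}\Lambda_{m,\sigma}$, with $B$ independent of $m$.

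Let $\chi$ equal $1$ on the middle piece of $U$ and $0$ on the other two. It is holomorphic on $U$, so the lemma gives
\[
|\Lambda_{m,\sigma}(\chi z^k)|\le C^{m+k+1}\delta^c.
\]
For $|t|\le\rho$, the point $y(t)$ lies in the same piece as $y(0)$. Thus $\chi$ equals $\bm1\{\Th_{1,2}=0\}$ in a neighborhood of $y(t)$, and as in (\ref{eq:moment}),
\[
\Lambda_{m,\sigma}(\chi z^k)=k!\,[t^m]\,\Phi^0_{2k+\sigma}(\bm a+t\bm b).
\]
Summing over $0\le m\le N$ gives $k!\,|\Phi_N^0(\bm a+\bm b)|\le C^{N+1}\delta^c$ for all $\bm s\in[1,2]^p$. The map $\bm s\mapsto\bm a+\bm b$ extends to an invertible linear map of $\CC^p$. By Bernstein's inequality and homogeneity, (\ref{eq:small}) therefore holds for $\Phi_N^0$, with new constants.

\emph{Step 3: return to real points.}
Summing over $N$ gives $|\Phi^0(\bm x)|\le C\delta^ce^{C_1|\bm x|^2}$ for a constant $C_1$. On $\R^p$ we also have $|\Phi^0(\bm x)|\le Ce^{-|\bm x|^2/4}$. Take the geometric mean of these bounds, with weight $1/(8C_1+2)$ on the first. The result is $|\Phi^0(\bm x)|\le C\delta^ce^{-|\bm x|^2/8}$, and integration completes the proof. \qed
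\end{proof}

We turn this stability bound into an estimator by the duality between moduli of continuity and linear estimators \cite{donoho,polyanskiy}.

\begin{lemma}\label{le:g}
For $F\subseteq T$ and $0<\epsilon\le1/2$ there is a function $g$ on $\R^p$ with $|g|\le\epsilon^{-C}$ such that, for all $(\bm\mu,\Th)\in\M_p(T)$,
\[
\bigl|\E_{\bm\mu,\Th}\,g(\bm X)-\bm1\{G(\Th)\cap T=F\}\bigr|\le\epsilon.
\]
Such a function can be tabulated in time $\epsilon^{-C}$.
\end{lemma}

\begin{proof}
By separation, the indicator is continuous on the compact set $\M_p(T)$. The functions $(\bm\mu,\Th)\mapsto\E_{\bm\mu,\Th}\,g$ with $|g|\le R$ form a convex set of continuous functions. Suppose that its uniform distance from the indicator is at least $\epsilon$. The Hahn--Banach and Riesz theorems give $\xi$ with $\|\xi\|\le1$ and
\[
\xi_F(\M_p)\ge\epsilon+\sup_{|g|\le R}\int g\,P_1\xi=\epsilon+R\,\|P_1\xi\|_1.
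\]
Then $\|P_1\xi\|_1\le1/R$, and Theorem~\ref{th:split} gives $\epsilon\le CR^{-c}$. This is false for $R=\epsilon^{-C'}$ with $C'$ large, so $g$ exists.

Now average $g$ over a grid of cubes of side $c\epsilon/R$, and set it to zero outside a centered cube of side $CR/\epsilon$. This changes each expectation by at most $\epsilon$. The expectations are $CR$-Lipschitz in the parameters, so it suffices to impose the constraints on a net of mesh $c\epsilon/R$. A linear program of size $\epsilon^{-O(1)}$, with coefficients computed by quadrature, therefore finds a function with error at most $4\epsilon$. Replace $\epsilon$ by $\epsilon/4$. \qed
\end{proof}

\section{Non-uniform Recovery Algorithm}

Fix $F\subseteq T$ with $|T|\le\ell$. For a variable set $\cA$ containing the endpoints of $T$, let $g_\cA$ be given by Lemma~\ref{le:g} in dimension $|\cA|$ with accuracy $\epsilon/2$. Define
\begin{equation}\label{eq:qhat}
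\hat q_\cA(T,F)=\frac1K\sum_{k=1}^Kg_\cA(\bm X^{(k)}_\cA),\qquad
\hat q(T,F)=\max_\cA\min_\cB\,\hat q_{\cA\cup\cB}(T,F).
\end{equation}
Here $\cA$ and $\cB$ range over the sets of at most $\ell(d+2)$ variables that contain the endpoints of $T$. Testing one candidate neighborhood against all others is a device from \cite{bresler,misra}. \textbf{Algorithm 1} assembles the graphs one pair at a time, as in population recovery \cite{dvir}.

\begin{algorithm}[t]
\caption{Non-uniform Graph Recovery}
\begin{algorithmic}
\STATE Set $\ell=\lfloor1/\alpha\rfloor$, $d=\lfloor\ell\kappa^2/\beta^2\rfloor$, $\mathcal L=\{\emptyset\}$ and $T=\emptyset$
\FOR{each pair $e$, in a fixed order}
\STATE Set $T'=T\cup\{e\}$
\STATE Form the candidates $H$ and $H\cup\{e\}$ for all $H\in\mathcal L$
\STATE Let $\mathcal L'$ consist of the candidates $H'$ whose score $\hat q(T',H'\cap T')$ exceeds $\alpha/2$
\STATE Report failure if $|\mathcal L'|>\ell$ or $|\mathcal L'|<|\mathcal L|$
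\STATE Set $T=T'$ if $|\mathcal L'|>|\mathcal L|$
\STATE Set $\mathcal L=\mathcal L'$
\ENDFOR
\STATE \textbf{return} the graphs in $\mathcal L$ with their last scores
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{th:main}]
(a) Choose one endpoint of each pair in $T$. Let $\cA^*$ consist of all endpoints of $T$ and the neighbors of the chosen ones in the mixing graph. Then $|\cA^*|\le\ell(d+2)$. For $\cA\supseteq\cA^*$, the marginal of a class on $\cA$ has precision matrix
\begin{equation}\label{eq:schur}
(\Sg_{\cA,\cA})^{-1}=\Th_{\cA,\cA}-\Th_{\cA,\cA^c}(\Th_{\cA^c,\cA^c})^{-1}\Th_{\cA^c,\cA}.
\end{equation}
Its eigenvalues lie in $[1,\kappa]$. It agrees with $\Th$ on $T$, because the rows of $\Th_{\cA,\cA^c}$ at the chosen endpoints vanish. Lemma~\ref{le:g} needs separation only on $T$, so $|\E\,\hat q_\cA(T,F)-q(T,F)|\le\epsilon/2$.

The summands of $\hat q_\cA$ are independent and bounded by $\epsilon^{-O(1)}$, and there are $p^{O(1)}$ triples $(T,F,\cA)$ with $|\cA|\le2\ell(d+2)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/p$,
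\begin{equation}\label{eq:good}
|\hat q_\cA(T,F)-q(T,F)|\le\epsilon\quad\text{for all such triples with }\cA\supseteq\cA^*.
\end{equation}
Taking $\cA=\cA^*$ in (\ref{eq:qhat}) gives $\hat q\ge q-\epsilon$. Taking $\cB=\cA^*$ for each $\cA$ gives $\hat q\le q+\epsilon$.

(b) Each row of $\Th^{(k)}$ has norm at most $\kappa$, so $G^{(k)}$ has degree at most $\kappa^2/\beta^2$. At most $\ell$ graphs occur, so the mixing graph has degree at most $d$. Assume the event in (a). We claim that after each iteration
\begin{itemize}
\item $\mathcal L$ is the set of restrictions of the $G^{(k)}$ to the pairs processed so far;
\item the members of $\mathcal L$ have distinct intersections with $T$, and $|T|\le|\mathcal L|-1$.
\end{itemize}
This holds initially. If it holds before $e$ is processed, then $|T'|\le\ell$. Moreover, a class agrees with a candidate $H'$ on $T'$ exactly when it agrees with $H'$ on all pairs up to $e$. The fraction of such classes is either zero or at least $\alpha$, and the score is within $\epsilon\le\alpha/3$ of it. Hence $\mathcal L'$ is correct. If the list does not grow, each member has one extension, and $T$ still distinguishes them. If it grows, $T'$ does. This proves the claim. The last scores estimate the frequencies of the full graphs within $\epsilon$.

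Each evaluation of (\ref{eq:qhat}) costs $Kp^{O(1)}$. Up to relabeling, only a bounded number of functions $g_\cA$ are needed. For $C$ large, tabulating them takes time $O(K)$. \qed
\end{proof}

The search in (\ref{eq:qhat}) is the expensive step. With slightly larger classes, covariance thresholding removes it.

\begin{theorem}\label{th:fast}
With four samples per class, or two if the means are zero, the conclusion of Theorem~\ref{th:main}(b) can be reached in time $O(Kp^2)$.
\end{theorem}

\begin{proof}
Normalized differences of the samples give independent $\bm Y,\bm Y'\sim N(\bm0,\Sg^{(k)})$ for each class. The product $Y_iY_jY_i'Y_j'$ has mean $(\Sg^{(k)}_{i,j})^2$ and second moment at most $9$. Put
\[
\tau=\frac{\alpha\beta^2}{\kappa^4d^2},\qquad w_{i,j}=\frac1K\sum_k(\Sg_{i,j}^{(k)})^2.
\]
Clip the products at $\pm72/\tau$, which causes a bias of at most $\tau/8$, and average over the classes. For $K\ge C\log p$, with probability at least $1-1/(2p)$ every average is within $\tau/4$ of $w_{i,j}$. Let $\Gamma$ consist of the pairs whose average is at least $\tau/2$. It contains every pair with $w_{i,j}\ge\tau$. Its degree is at most $4/\tau$, because $\sum_jw_{i,j}\le1$.

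Let $\mathcal N$ consist of a variable $i$ and its neighbors in the mixing graph. We claim that $\Gamma$ is connected on $\mathcal N$. Otherwise, split $\mathcal N$ into $\cB\ni i$ and $\cB'\ni j$ with no edge of $\Gamma$ between them. For each class, let $\Sg'$ be $\Sg_{\mathcal N,\mathcal N}$ with its two off-diagonal blocks set to zero. Both matrices have eigenvalues at least $1/\kappa$. By (\ref{eq:schur}),
\[
|\Th_{i,j}|=\bigl|\bigl((\Sg_{\mathcal N,\mathcal N})^{-1}-(\Sg')^{-1}\bigr)_{i,j}\bigr|\le\kappa^2\|\Sg_{\cB,\cB'}\|_F.
\]
Squaring and averaging over the classes gives $\alpha\beta^2<\kappa^4d^2\tau$, a contradiction.

Hence the set $\cA$ of variables within $\Gamma$-distance $d$ of the endpoints of $T$ contains $\cA^*$ and has bounded size. After enlarging $C$, (\ref{eq:good}) holds for all sets of this size with probability at least $1-1/(2p)$. We may thus use $\hat q_\cA$ in place of $\hat q$, and each iteration of Algorithm~1 costs $O(K)$. \qed
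\end{proof}

\section{Recovery without a Minimum Edge Weight}

For a single model, a minimum edge weight only controls how many samples are needed. With many small classes it changes what is identifiable. In this section all means are zero, the eigenvalues remain in $[1,\kappa]$, separation is not assumed, and each class supplies $n$ samples.

\textbf{Identifiable statistic.} A real function $f$ of graphs on $\V$ is \emph{$n$-identifiable} if, for probability measures $\nu$, the density $P_n\nu$ determines $\int f(G(\Th))\,d\nu$. Call $\xi$ \emph{null} if $P_n\xi=0$. A null measure has total mass zero. By the Jordan decomposition, $f$ is $n$-identifiable exactly when $\int f(G(\Th))\,d\xi=0$ for all null $\xi$.

\textbf{Rigidity closure.} Let $\bm A=\bm X\bm X^\top$, where $\bm X$ is a $p\times n$ matrix of indeterminates. Let $\mathbb F_G$ be the field generated over $\R$ by the diagonal of $\bm A$ and the entries $\bm A_e$ with $e\in G$. Define
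\[
\cl_n(G)=\{e:\bm A_e\text{ is algebraic over }\mathbb F_G\}.
\]
This is the closure of $G$ in the generic rigidity matroid of dimension $n-1$ \cite{gross}. It consists of the pairs whose distance is locally fixed by the edge lengths of a generic framework in $\R^{n-1}$. The same matroid bounds the sample size at which a single maximum likelihood estimate exists \cite{uhler,gross}. Our proofs use only the algebraic definition.

\textbf{Block closure.} Let $\bl(G)$ be $G$ together with all pairs that lie on a common cycle of $G$. It records exactly the vertex sets of the biconnected components.

We now state a necessary condition, a sufficient condition, and the exact answer for the smallest classes.

\begin{theorem}\label{th:nec}
If $f$ is $n$-identifiable, then $f(G)=f(\cl_n(G))$ for all $G$.
\end{theorem}

\begin{theorem}\label{th:suf}
If $f(G)=f(\cl_m(G))$ for all $G$, then $f$ is $2m$-identifiable.
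\end{theorem}

Thus, if $m$ is the least integer with $f=f\circ\cl_m$, the least number of samples per class that identifies $f$ lies between $m$ and $2m$.

\begin{theorem}\label{th:small}
A statistic $f$ is
\begin{itemize}
\item $1$-identifiable if and only if it is constant;
\item $2$-identifiable if and only if it depends only on $\boxplus(G)$;
\item $3$-identifiable if and only if it depends only on $\bl(G)$.
\end{itemize}
The indicator of a single edge is $n$-identifiable if and only if $n\ge p$.
\end{theorem}

\subsection{Necessary Conditions}

\begin{lemma}\label{le:move}
Let $T$ be a nonempty set of pairs outside $G$, and let $k\ge1$. Let $Q$ be a real polynomial in the diagonal entries and the entries in $G\cup T$, of degree at most $k$ in each entry in $T$. Let $Q_0$ be its coefficient of $\prod_{e\in T}\bm A_e^k$. Suppose that $Q(\bm X\bm X^\top)\equiv0$ and $Q_0(\bm X\bm X^\top)\not\equiv0$ on $\R^{p\times n}$. Then there are real weights $w_H$, summing to one, such that every $n$-identifiable $f$ satisfies
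\[
f(G)=\sum_{G\subsetneq H\subseteq G\cup T}w_Hf(H).
\]
\end{lemma}

\begin{proof}
Work on the space of symmetric matrices supported on the diagonal and on $G\cup T$. Put $D_{i,i}=2\,\partial/\partial\Th_{i,i}$ and $D_e=\partial/\partial\Th_e$. Then $-D$ acts on $e^{-\tr(\Th\bm A)/2}$ as multiplication by the corresponding entry of $\bm A$. Let $\phi\ge0$ be smooth, positive at $\frac{1+\kappa}2\bm I$, and supported in a small neighborhood of that point. Define the distribution
\[
\xi=(\det\Th)^{-n/2}\,(Q_0Q)(D)\Bigl[\phi(\Th)\prod_{e\in T}\frac{\Th_e^{k-1}\,\bm1\{\Th_e>0\}}{(k-1)!}\Bigr].
\]
The derivatives of order below $k$ of each factor in the product are locally bounded, and the $k$th is a point mass at zero. By Leibniz's rule, $\xi$ is a finite signed measure. It is a sum of terms indexed by $G\subseteq H\subseteq G\cup T$, where the term for $H$ has a bounded density on the matrices with graph exactly $H$. Integration by parts shows that $P_n\xi(\bm X)$ has the factor $Q(\bm X\bm X^\top)$, so $\xi$ is null.

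The term for $G$ requires all $k$ derivatives to fall on every factor of the product. Its density is therefore $(\det\Th)^{-n/2}Q_0^2(D)\phi$. Since
\[
(\det\Th)^{-n/2}=(2\pi)^{-pn/2}\int e^{-\tr(\Th\bm X\bm X^\top)/2}\,d\bm X,
\]
another integration by parts shows that its mass is
\[
\int_{G(\Th)=G}\phi(\Th)\,(\det\Th)^{-n/2}\,\E_{\Th}\bigl[Q_0(\bm X\bm X^\top)^2\bigr]\,d\Th>0.
\]
Normalize this mass to one, and let $-w_H$ be the mass of the term for $H$. The weights sum to one because the total mass is zero. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:nec}]
Let $e\in\cl_n(G)\setminus G$. Clearing denominators in the minimal polynomial of $\bm A_e$ over $\mathbb F_G$ gives a polynomial as in Lemma~\ref{le:move}, with $T=\{e\}$. Hence $f(G)=f(G\cup\{e\})$. Add the pairs of $\cl_n(G)$ one at a time. \qed
\end{proof}

\subsection{Sufficient Conditions}

Call a graph $F$ \emph{detachable} if the restriction of every null measure to $\{G(\Th)\subseteq F\}$ is null. In that case $\bm1\{G\subseteq F\}$ is $n$-identifiable. Intersections of detachable graphs are detachable. If all closed graphs of a closure operator are detachable, then by M\"obius inversion every function of that closure is $n$-identifiable.

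\begin{lemma}\label{le:detach}
Let $\bm J$ be a nonsingular real symmetric $n\times n$ matrix. Let $(\bm X,\bm B)$ be random, where $\bm X\in\R^{p\times n}$ has a density and $\bm B$ is real symmetric. Suppose that:
\begin{enumerate}
\item[(i)] almost surely there is a continuous path $\bm A(t)$, $t\ge1$, of real symmetric matrices of rank at most $n$ that agree with $\bm X\bm J\bm X^\top$ on the diagonal and on $F$, and $\bm A(t)-t\bm B$ converges as $t\to\infty$;
\item[(ii)] for each $\Th$ with $G(\Th)\not\subseteq F$, almost surely $\tr(\Th\bm B)\ne0$.
\end{enumerate}
Then $F$ is detachable.
\end{lemma}

\begin{proof}
Let $\xi$ be null and put $d\eta=(\det\Th)^{n/2}d\xi$. Every complex symmetric $\bm A$ of rank at most $n$ equals $-\frac12\bm Z\bm Z^\top$ for some $\bm Z\in\CC^{p\times n}$. Analytic continuation of $P_n\xi=0$ gives $\int e^{\tr(\Th\bm A)}d\eta=0$ for all such $\bm A$.

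By Fubini's theorem, almost surely $\tr(\Th\bm B)\ne0$ for $|\eta|$-almost every $\Th$ with $G(\Th)\not\subseteq F$. For such $\Th$, the average of $e^{\ii\,\tr(\Th\bm A(t))}$ over $t\in[1,L]$ tends to zero as $L\to\infty$. Dominated convergence gives
\[
\int_{G(\Th)\subseteq F}e^{\ii\,\tr(\Th\bm X\bm J\bm X^\top)}\,d\eta=0.
\]
This holds on a set of $\bm X$ of positive Lebesgue measure, and hence for all complex $\bm X$. Replace $\bm X$ by $\bm X\bm M$, where $\bm M$ is a complex matrix with $\ii\bm M\bm J\bm M^\top=-\frac12\bm I$. The resulting identity says that the restriction of $\xi$ is null. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:suf}]
Let $F=\cl_m(F)$ and $n=2m$. Let $\bm X=(\bm Y,\bm W)$ be standard Gaussian, with two blocks of $m$ columns. Choose $\bm J$ so that $\bm X\bm J\bm X^\top=\bm Y\bm W^\top+\bm W\bm Y^\top$. Given $\bm Y$, draw $\bm Z$ from the standard Gaussian law on the linear space of $p\times m$ matrices for which
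\[
\bm B=\bm Y\bm Z^\top+\bm Z\bm Y^\top
\]
vanishes on the diagonal and on $F$. Replacing $\bm W$ by $\bm W+t\bm Z$ gives the path in (i).

For (ii), note that $\tr(\Th\bm B)$ is the derivative of $\tr(\Th\bm Y\bm Y^\top)$ in the direction $\bm Z$. Let $\mathcal W$ be the set of symmetric $\Th$ for which $\tr(\Th\bm Y\bm Y^\top)$ is algebraic over $\mathbb F_F$, formed with $m$ columns. Suppose $\Th\notin\mathcal W$. By the Jacobian criterion, for almost every $\bm Y$ the differential of this function lies outside the span of the differentials of the diagonal entries and the entries in $F$. Thus $\tr(\Th\bm B)\ne0$ almost surely.

It remains to determine $\mathcal W$. It is a linear space. Rescaling the rows of $\bm Y$ shows that it is invariant under $\Th_{i,j}\mapsto\lambda_i\lambda_j\Th_{i,j}$ for all positive $\lambda_1,\ldots,\lambda_p$. The characters $\lambda_i\lambda_j$, $i\le j$, are distinct, so $\mathcal W$ is spanned by symmetric coordinate matrices. Since $F$ is closed, every $\Th\in\mathcal W$ has $G(\Th)\subseteq F$. This proves (ii), so every closed graph is detachable. \qed
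\end{proof}

\subsection{Exact Conditions for Small Classes}

\begin{proof}[of Theorem~\ref{th:small}]
\emph{Sufficiency.} Partition $\V$ into $\cA$, $\mathcal S$ and $\cB$, with $|\mathcal S|\le n-2$. Let $F$ contain all pairs except those between $\cA$ and $\cB$. We show that $F$ is detachable.

Take $\bm J=\mathrm{diag}(1,\ldots,1,-1)$ and $\langle\bm x,\bm y\rangle=\bm x^\top\bm J\bm y$. Draw the rows $\bm x_i$, $i\in\mathcal S$, from small balls around distinct vectors among the first $n-2$ coordinate vectors. Let the other rows be independent standard Gaussian vectors. The orthogonal complement of the rows in $\mathcal S$ is indefinite. It therefore contains vectors $\bm u,\bm v$, depending continuously on those rows, with $\langle\bm u,\bm u\rangle=\langle\bm v,\bm v\rangle=0$ and $\langle\bm u,\bm v\rangle=1$.

Consider the isometry that multiplies $\bm u$ by $t$, multiplies $\bm v$ by $1/t$, and fixes their orthogonal complement. Apply it to the rows in $\cB$. The resulting Gram matrices satisfy (i), where
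\[
\bm B_{i,j}=\bm B_{j,i}=\langle\bm x_i,\bm u\rangle\langle\bm x_j,\bm v\rangle\qquad(i\in\cA,\ j\in\cB)
\]
and all other entries of $\bm B$ vanish. Given the rows in $\mathcal S$, these factors are independent nondegenerate Gaussian variables, so (ii) holds.

By taking intersections, a graph is detachable whenever each of its nonadjacent pairs can be disconnected by deleting at most $n-2$ other vertices. This covers disjoint unions of cliques when $n=2$, all graphs $\bl(G)$ when $n=3$, and all graphs when $n\ge p$.

\emph{Necessity.} Suppose that the endpoints of $e$ have $n-1$ common neighbors that form a clique. The principal minor of $\bm X\bm X^\top$ on these $n+1$ vertices vanishes. Its coefficient of $\bm A_e^2$ is minus the minor on the clique, which is nonzero; the empty minor equals one. Hence $e\in\cl_n(G)$. By Theorem~\ref{th:nec}, this settles $n=1$ and, by repetition, $n=2$. Applied to the complete graph minus $e$, it shows that the indicator of $e$ is not identifiable for $n<p$.

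Let $n=3$ and let $f$ be identifiable. We prove $f(G)=f(\bl(G))$ by downward induction on $|G|$. If $G\ne\bl(G)$, it suffices to find a set $T\subseteq\bl(G)\setminus G$ to which Lemma~\ref{le:move} applies. Indeed, every $H$ in that lemma is then larger than $G$ and has $\bl(H)=\bl(G)$.

Take a shortest cycle of $G$ whose vertices do not form a clique. If it has a chord, the two shorter cycles span cliques. A nonadjacent pair $e$ on the cycle then has both ends of the chord as common neighbors, and the minor above allows $T=\{e\}$.

Otherwise, label the cycle $1,\ldots,r$, where $r\ge4$, and let $T$ be the set of its nonadjacent pairs. We claim that the elements $1/\bm A_e$, $e\in T$, generate the unit ideal of the ring $\mathbb F_G[1/\bm A_e:e\in T]$. Suppose not. Chevalley's theorem \cite[Theorem 10.2]{matsumura} gives a valuation ring of $\R(\bm X)$ that contains this ring and has all these elements in its maximal ideal. Write the valuation multiplicatively. Then $|\bm A_e|>1$ on $T$, while the diagonal entries and the edges of the cycle have value at most $1$.

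Choose $j\in\{3,\ldots,r-1\}$ that maximizes $|\bm A_{1,j}|$, and put $a=\bm A_{1,j}$ and $b=\bm A_{j-1,j+1}$. Expand the principal minor on $\{1,j-1,j,j+1\}$. One term is $a^2b^2$. Every other term has value at most $\max(|a|^2|b|,|b|^2)$, which is strictly smaller. So the minor is nonzero, although $\bm A$ has rank three. This proves the claim.

Thus $1$ equals a polynomial in the $1/\bm A_e$ with coefficients in $\mathbb F_G$ and no constant term. Multiply this identity by $\prod_{e\in T}\bm A_e^k$, for large $k$, and by a common denominator $Q_0$ of the coefficients. The result is a polynomial $Q$ as required by Lemma~\ref{le:move}. \qed
\end{proof}

\section{Conclusion and Discussion}

This paper has shown that many classes can replace large classes in joint graph estimation. With bounded parameters and a minimum edge weight, one sample per class determines which graphs occur and how often. The dependence on $p$ is the same as for identically distributed data. In particular, class labels are not needed, since every sample may be treated as a class of its own.

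Without a minimum edge weight, the non-uniform partition of \cite{tang} has a precise statistical meaning. Its distribution is identifiable from two centered samples per class, and no other graph statistic is. By contrast, the frequency of a single edge needs $p$ samples per class.

Two questions remain open. The first is the correct dependence of $K$ on $\beta$, $\kappa$ and $\alpha$. Section 3 gives an exponential lower bound, but we have not matched it, and a practical method would need further assumptions or larger classes. The second is the exact condition for $4\le n<p$, where Theorems~\ref{th:nec} and~\ref{th:suf} leave a factor of two. The necessary condition alone is not the answer: the four-cycle is closed under $\cl_3$, yet the probability that a graph is contained in it is not $3$-identifiable.

\end{document}
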